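\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\sF{{\mathsf F}}
\def\sV{{\mathsf V}}
\newcommand{\step}[1]{\medskip\noindent{\footnotesize\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[Steady state of networks with reservation]{Steady state of stochastic networks with reservation when cars and spaces are not scarce together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a car-sharing network with double reservation, a user books both a car and a parking space at the destination. Such networks are dimensioned with the product-form equilibrium of their mean-field limit, although no complete proof was available that this equilibrium describes their steady state. We show that it attracts all solutions exponentially fast provided that a station very rarely runs short of cars and of spaces in quick succession. We verify this criterion in three settings. The first is a homogeneous network with capacity $K$, offered load $\rho$ and any number $s\in[1,K-1]$ of cars per station, when $K-\rho$ exceeds a large multiple of $\sqrt{1+\rho}\log^2K$. The second is the overloaded homogeneous network, with $\rho$ and $s$ proportional to $K$ and $K$ large, for every limiting ratio $s/K$ but one. The third is a heterogeneous network with an arbitrary positive demand matrix, when the capacities exceed the load by a logarithmic factor. Reservation and trip times are of phase type, and the constants depend on their shape. In all three settings the invariant measure of the finite network concentrates on the product form, which depends on the durations only through their means.
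\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
This paper is about the long-time behavior of a large car-sharing system with reservation. An operator has to choose the size of the stations and of the fleet, and therefore wants to know which proportion of the users is turned away in steady state. Fricker and Mohamed~\cite{FM}, motivated by the Autolib' system in Paris, introduced a model for this problem. They obtained its mean-field limit on finite time intervals, and showed that the limit has a unique equilibrium when the reservation time is short.

This equilibrium answers the operator's question only if the steady state of the network is close to it. Uniqueness is not enough for that, since a mean-field limit can oscillate around its equilibrium~\cite{BLB,RSV}. Convergence of the dynamics and convergence of the invariant measures were posed as open problems by Bourdais and Fricker~\cite[Section III-D]{BF}. We solve both problems for large stations, from light traffic to overload, except near a critical line of parameters.

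\subsection{Double reservation model}
The model of~\cite{FM} has $N$ stations with $K$ parking spaces each, and about $sN$ cars. At each station, users show up at rate $\lambda$ and draw a destination uniformly. A user who finds an available car at the origin and a free space at the destination books both. Any other user is lost. The car is picked up after an exponential time with parameter $\nu$, and the trip lasts an exponential time with parameter $\mu$. Immediate pick-up is called \emph{simple reservation}.

A booking holds a space at the destination until the car is returned, and a space at the origin until the pick-up. The corresponding offered loads are
\[
\rho_1=\lambda\Big(\frac1\nu+\frac1\mu\Big),\qquad \rho_2=\frac\lambda\nu,\qquad \rho=\rho_1+\rho_2 .
\]
Serving all users would thus keep $\rho_1$ cars and $\rho$ spaces per station busy.

\subsection{Discussion of the model}
We include two extensions suggested in~\cite{FM}.

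\noindent{\bf General durations}: The reservation time and the trip time are generated by a finite Markov chain of phases. This covers Erlang trips, several classes of users, dependence between the two durations, and simple reservation.

\noindent{\bf Heterogeneous stations}: The stations are grouped in clusters. The capacity depends on the cluster. The demand and the durations depend on the clusters of the origin and of the destination. Demand rates must be positive, but no symmetry, balance or reversibility is assumed.

\subsection{Main results and contribution}
\subsubsection{The steady state}
Call the network \emph{stable} if all solutions of the mean-field equation converge exponentially fast to the same equilibrium. We prove stability in the following cases.
\begin{itemize}
\item[-] \emph{Heterogeneous networks} (Theorem~\ref{T:het}). The capacities exceed the load by a logarithmic factor. The condition does not involve the number of clusters, and it involves the fleet size and the imbalance of the demand only through a logarithm.
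\item[-] \emph{Homogeneous networks below saturation} (Theorem~\ref{T:under}). For the model of~\cite{FM}, the condition is
\begin{equation}\label{sqrt}
K\geq \rho+\Theta\sqrt{1+\rho}\,\log^2K,\qquad 1\leq s\leq K-1,
\end{equation}
with a universal constant $\Theta$. For other phase-type durations, $\Theta$ depends on their shape. Up to the logarithm, \eqref{sqrt} is the square-root staffing rule~\cite{HW}. It allows the utilization $\rho/K$ to tend to $1$.
\item[-] \emph{Overloaded homogeneous networks} (Theorem~\ref{T:over}). Fix the durations, and let $K\to\infty$ with $\rho/K\to\hat\rho\in(0,\infty)$ and $s/K\to\hat s\in(0,1)$. The network is stable for large $K$ at every point $(\hat\rho,\hat s)$ off the half-line $\{\hat\rho\geq1,\ \hat s=\rho_1/\rho\}$.
\end{itemize}
For a stable network, Theorem~\ref{T:steady} shows that the stationary empirical measure is within $O(N^{-1/2})$ of the equilibrium, and that the stations are asymptotically independent. The limit is insensitive, that is, it depends on the durations only through their means.

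\subsubsection{The method}
The three cases follow from one criterion, Theorem~\ref{T:crit}. We represent the linearized mean-field equation by a signed branching process of second-class parking spaces. An individual is essentially one additional car in a station. When it changes the outcome of a request, the surplus passes to another station. It has further offspring, of both signs, only if its station lacks cars and lacks spaces within the duration of one booking. If this is rare, the process is close to a Markov chain. Since the number of cars is conserved, the mixing of this chain makes positive and negative individuals cancel. It then remains to show that such double shortages are rare along every solution in the attractor, which we do by sample path arguments.

\subsubsection{What is not proved}
We do not prove stability for all parameters. On the excluded half-line, cars and spaces are exhausted together and the method does not apply. Moreover, our constants are large, so the theorems say nothing about stations with a handful of spaces.

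\subsection{Related works}
For bike-sharing systems, which have no reservation, the steady state is obtained from a Lyapunov function in~\cite{FG} and from an exact product form in~\cite{FT}. Neither tool is known for networks with reservation and finite capacity. The equilibrium of the simple reservation model is analyzed in~\cite{BF}, and that of the double reservation model in~\cite{FM}.

The closest work is that of Fayolle and Fricker~\cite{FF}. They establish exponential convergence of the mean-field dynamics for simple reservation, exponential trips and $K=\infty$. Their Theorem~4.2 states convergence for the same model with finite $K$, but only a few arguments are sketched, and we do not use it. Related loss networks can have several stable equilibria~\cite{AFRT,MR}.

Some of our ingredients are classical. Coupling two tagged particles over a common background is used for the mean-field zero-range process by Hermon and Salez~\cite{HS}. That process is monotone, so its tagged particles do not branch. Monmarch\'e~\cite{Mon} applies coupling to nonlinear perturbations of Markov processes, whereas the nonlinearity here is not small. Deducing convergence from the contraction of the linearized flow is standard, see~\cite{LS}. So is the passage from exponential stability to the invariant measures, see for instance~\cite{Gast}.

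\subsection*{Outline of the paper}
Section~\ref{S:model} defines the network and its mean-field equation. Section~\ref{S:crit} proves the criterion. It is verified below saturation in Section~\ref{S:under} and in overload in Section~\ref{S:over}. Section~\ref{S:steady} returns to the finite network.

\section{The model}\label{S:model}
\subsection{Transitions of the Markov process}
There are finitely many clusters. Cluster $c$ has $N_c$ stations of capacity $K_c$. With $N=\sum_cN_c$ stations and $M_N$ cars, we assume that
\[
N_c/N\to w_c>0,\qquad M_N/N\to s\in(0,\overline K),\qquad\text{where }\overline K=\sum_cw_cK_c .
\]
A booking evolves as a continuous-time Markov chain on a finite set of phases $\mathcal E=\mathcal E_r\sqcup\mathcal E_d$, until it is absorbed at a state $\partial$. Absorption is almost sure, and there is no transition from $\mathcal E_d$ to $\mathcal E_r$. The car is picked up at the time $T_2\geq0$ when the chain is first outside $\mathcal E_r$. It is returned at the absorption time $T_1\geq T_2$.

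Users who wish to go from a given station of cluster $c$ to a given station of cluster $d$ arrive at rate $\lambda_{cd}/N$, with $\lambda_{cd}>0$. If the origin has an available car and the destination a free space, a booking starts in a phase with law $\gamma_{cd}$. Bookings evolve independently.

Each parking space has one of the following statuses:
\begin{itemize}
\item[-] $\sF$, if it is free,
\item[-] $(\mathrm{in},e)$, if it waits for a car whose booking is in phase $e\in\mathcal E$,
\item[-] $\sV$, if it holds an available car,
\item[-] $(\mathrm{out},e)$, if it holds a car whose booking is in phase $e\in\mathcal E_r$.
\end{itemize}
We set $(\mathrm{in},\partial)=\sV$, and $(\mathrm{out},e)=\sF$ for $e\notin\mathcal E_r$. The state of a station consists of its cluster and of its number of spaces of each status. Let $F,I,V,O$ be the numbers of spaces of the four kinds above, and let $C=I+V$. The sum of $C$ over all stations is $M_N$. We write $\xi+y$ for the state $\xi$ with one more space, of status $y$.

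The network is \emph{homogeneous} if there is one cluster. Then we set $\rho_i=\lambda\E T_i$ and $\rho=\rho_1+\rho_2$. The model of~\cite{FM} is homogeneous, with one phase in $\mathcal E_r$ and one in $\mathcal E_d$.

\subsection{The asymptotic process}
For a probability measure $m$ on the station states, let
\[
a_c=m(c,V>0),\quad b_c=m(c,F>0),\quad \alpha_c=\sum_da_d\lambda_{dc},\quad \beta_c=\sum_d\lambda_{cd}b_d .
\]
Let $Q_m$ be the generator of the following dynamics for a station of cluster $c$.
\begin{itemize}
\item[-] \emph{Space requests} with phase $e$ arrive at rate $\sum_da_d\lambda_{dc}\gamma_{dc}(e)$. Such a request turns a space $\sF$ into $(\mathrm{in},e)$. It is \emph{refused} if $F=0$.
\item[-] \emph{Car requests} with phase $e$ arrive at rate $\sum_d\lambda_{cd}b_d\gamma_{cd}(e)$. Such a request turns a space $\sV$ into $(\mathrm{out},e)$. It is refused if $V=0$.
\item[-] The phases of the spaces evolve independently.
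\end{itemize}
The total request rates are $\alpha_c$ and $\beta_c$. The mean-field equation is
\begin{equation}\label{ODE}
\dot m_t=m_tQ_{m_t}.
\end{equation}
For the model of~\cite{FM}, this is the Fokker--Planck equation obtained there. Since $\sum_c\alpha_cb_c=\sum_c\beta_ca_c$, its flow $(\Phi_t)$ preserves the compact convex set
\[
\mathcal Y=\{m:\ m(c)=w_c\text{ for all }c,\ m(C)=s\}.
\]
We write $\|\cdot\|$ for the $\ell^1$ norm. The network is \emph{stable} if there are $\pi\in\mathcal Y$, $\theta>0$ and $\Theta<\infty$ such that
\[
\|\Phi_tm-\pi\|\leq\Theta e^{-\theta t}\|m-\pi\|,\qquad m\in\mathcal Y,\ t\geq0 .
\]
From now on, $\Theta$ denotes constants that depend only on the parameters of the network.

An \emph{entire solution} is a solution $(m_t)_{t\in\R}$ of~\eqref{ODE} with values in $\mathcal Y$. Given one, a \emph{station} is a Markov process with generator $Q_{m_t}$ at time $t$, and $P_{r,t}$ is its transition kernel. The station is \emph{typical} if its law is $m_t$ for all $t$. We construct stations from two independent Poisson processes of requests. Each request, accepted or not, carries its own trajectory of phases, hence its own duration.

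\subsection{Notations}
We choose the unit of time so that $\lambda=\max_{c,d}\lambda_{cd}=1$. With $\P_e$ the law of a booking started in phase $e$, let
\[
\tau=1+\max_e\E_eT_1,\qquad p=\min_e\P_e(T_1\leq1).
\]
Thus $\tau$ measures the load. The other parameters enter our conditions only through the logarithm of
\[
R=\max\Big(R_0,\ \max_cK_c,\ \max_{c,d}\frac1{\lambda_{cd}},\ \frac1p,\ \frac1s,\ \frac1{\overline K-s}\Big).
\]
Here $R_0$ is a large universal constant, which we use without comment to absorb numerical factors. Let $W=720\,\tau\log R$. By the Markov property, $\tau\leq1+R$ and $\P_e(T_1>t)\leq3\exp(-t/(3\tau))$. Hence
\begin{equation}\label{tail}
W\leq R^2,\qquad \P_e(T_1>W)\leq3R^{-240}.
\end{equation}

\begin{remark}\label{R:shape}
In the model of~\cite{FM}, $\tau=1+\rho_1$ and $p\geq(1+2\rho)^{-2}$. For a homogeneous network whose phase chain is fixed up to a time scale, $\tau=O(1+\rho)$ and $1/p=O((1+\rho)^{|\mathcal E|})$. In both cases $\log R=O(\log K)$ when $\rho=O(K)$ and $1\leq s\leq K-1$.
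\end{remark}

\section{A criterion for stability}\label{S:crit}
Consider the following condition.
\begin{itemize}
\item[(H)] For every entire solution, every $t$, and every station started in an arbitrary state at time $t-R^3$,
\[
\P\Big(\min_{[t,t+2W]}V\leq1\ \text{ and }\ \min_{[t,t+2W]}F\leq1\Big)\leq R^{-120}.
\]
\end{itemize}

\begin{theorem}[Criterion]\label{T:crit}
Under {\rm(H)}, the network is stable, with $\theta=R^{-38}$.
\end{theorem}

The proof has five steps. In the first four, an entire solution is fixed. We first note that
\begin{equation}\label{rates}
R^{-5}\leq\alpha_c(t),\beta_c(t)\leq1 .
\end{equation}
Indeed, $m_{t-1}(C\geq1)\geq s/\max_cK_c\geq R^{-2}$. A station with $C\geq1$ at time $t-1$ has, with probability at least $e^{-2}p\geq R^{-2}$, no request in $[t-1,t]$ and an available car at time $t$. Thus $\sum_da_d\geq R^{-4}$, which bounds $\alpha_c$. The argument for $\beta_c$ is the same with $K_c-C$.

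\step{STEP 1: THE LINEARIZED EQUATION AS A BRANCHING PROCESS.}
A \emph{pair} is a triple $(\xi,y^+,y^-)$. The \emph{background} $\xi$ is the state of a station of some cluster $c$ with only $K_c-1$ spaces, and $y^+\neq y^-$ are the statuses of two extra spaces. The background is driven by the requests of cluster $c$. The phases of the extra spaces evolve independently. When the background refuses a space request (resp.\ a car request), an extra space with status $\sF$ (resp.\ $\sV$) accepts it. This event is an \emph{emission}, of type $(c,\sF)$ (resp.\ $(c,\sV)$). The pair dies at the first time $\zeta$ when $y^+=y^-$. After $\zeta$ we let the extra spaces move together, and count no more emissions.

Both $\xi+y^+$ and $\xi+y^-$ are stations. So, if $\mathsf P_{r,t}$ is the kernel of the pair killed at $\zeta$,
\[
\nabla(P_{r,t}f)=\mathsf P_{r,t}\nabla f,\qquad\text{where }\nabla f=f(\xi+y^+)-f(\xi+y^-).
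\]
The \emph{charge} of the pair is $\nabla C\in\{-1,0,1\}$. It changes exactly at the emissions. Give an emission the sign $+1$ if the charge decreases and $-1$ if it increases. The signs of all the emissions of a pair that dies then add up to its initial charge.

For each type $k$, define a law $\Pi_k(t)$ on the pairs of charge $1$. With $d$ the cluster of $\xi$,
\begin{align*}
\Pi_{(c,\sV)}(t)\big(\xi,(\mathrm{in},e),\sF\big)&=\lambda_{cd}\gamma_{cd}(e)\,m_t(\xi+\sF)/\beta_c(t),\\
\Pi_{(c,\sF)}(t)\big(\xi,\sV,(\mathrm{out},e)\big)&=\lambda_{dc}\gamma_{dc}(e)\,m_t(\xi+\sV)/\alpha_c(t),
\end{align*}
where the masses for $e\in\mathcal E_d$ are added in the second line. A pair with such a law is a \emph{newborn}. Its \emph{base} is the extra space $y=\sF$ in the first case and $y=\sV$ in the second. By~\eqref{rates}, its background satisfies
\begin{equation}\label{newborn}
R^{-1}m_t(\xi+y)\leq\Pi_k(t)(\xi)\leq R^5m_t(\xi+y).
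\end{equation}

Let $\mathcal T$ be the space of signed measures $\delta$ with $\delta(C)=0$ and $\delta(c)=0$ for all $c$. Take $\delta_0\in\mathcal T$, let $\delta_t=D\Phi_t(m_0)\delta_0\in\mathcal T$, and set
\[
x_{(c,\sV)}(t)=\beta_c(t)\,\delta_t(c,V>0),\qquad x_{(c,\sF)}(t)=-\alpha_c(t)\,\delta_t(c,F>0).
\]
Differentiating~\eqref{ODE} gives $\dot\delta_t(f)=\delta_t(Q_{m_t}f)+\sum_kx_k(t)\Pi_k(t)(\nabla f)$. Two states of the same cluster are connected by changing one status at a time. Hence $\delta_0(f)=\Gamma(\nabla f)$ for some signed measure $\Gamma$ on pairs with $\|\Gamma\|\leq\Theta\|\delta_0\|$. By Duhamel's formula,
\begin{equation}\label{duhamel}
\delta_t(f)=\Gamma\mathsf P_{0,t}\nabla f+\sum_k\int_0^tx_k(r)\,\Pi_k(r)\mathsf P_{r,t}\nabla f\,dr .
\end{equation}
For $f=\beta_c\mathbf 1_{\{c,V>0\}}$, the function $\nabla f$ is the signed rate of emissions of type $(c,\sV)$. For $f=-\alpha_c\mathbf 1_{\{c,F>0\}}$, it is that of type $(c,\sF)$. Viewing $x$ as a measure on types and times, we obtain
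\begin{equation}\label{volterra}
x=x^0+x\mathsf K .
\end{equation}
Here $\mathsf K((k,r),\cdot)$ is the mean signed measure of the emissions of a pair born at time $r$ with law $\Pi_k(r)$, and $x^0$ is the same quantity for $\Gamma$ at time $0$.

\step{STEP 2: A NEWBORN ALMOST ALWAYS EMITS ONCE.}
\begin{lemma}[Lifetime and offspring]\label{L:life}
A pair in any state at time $t$ satisfies $\P(\zeta>t+R^9)\leq1/2$, hence $\P(\zeta>t+u)\leq2^{1-u/R^9}$. A newborn has more than one emission with probability at most $R^{-104}$.
\end{lemma}
\begin{proof}
Say that a \emph{conflict} occurs if the background refuses a car request and a space request at times at most $W$ apart. At these times, each of the stations $\xi+y^\pm$ has $V\leq1$ and $F\leq1$ respectively.

By (H) and a union bound, there is no conflict in $[t+R^3,t+R^9]$, except with probability $R^{-111}$. By~\eqref{tail}, except with probability $R^{-200}$, the residual durations at time $t$ and the durations of all requests in $[t,t+2R^{10}]$ are at most $W$.

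If the background refuses nothing during $[t+R^3+W,t+R^9-W]$, then the numbers of requests of the two kinds in this interval differ by at most $R$. They are independent Poisson variables, with means at least $R^4/2$ by~\eqref{rates}. The atoms of a Poisson law with mean $h$ are at most $h^{-1/2}$. So this event has probability at most $5/R$.

Outside these three events, let $r$ be a refusal time in that interval, say of a car request. No space request is refused in $[r-W,r+W]$. So no extra space is ``in'' at time $r$, and just after $r$ none has status $\sV$. Both have status $\sF$ at time $r+W$, whence $\zeta\leq r+W$. A refused space request is treated symmetrically. This proves the first claim.

Now take a newborn at time $t$, with base $y$. By~\eqref{newborn}, the law of the station $\xi+y$ is at most $R^5$ times that of a typical station. By (H), a conflict occurs in $[t,t+R^{10}+W]$ with probability at most $2R^{15-120}$. Also, $\P(\zeta>t+R^{10})\leq2^{1-R}$. Suppose that neither event occurs and that all durations are at most $W$. Let $r$ be the time of the first emission, say the acceptance of a car request by $y^+$. Just after $r$, both extra spaces are ``out'' or free. No space request is refused in $[r,r+W]$. So the pair dies by time $r+W$, without another emission.
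\end{proof}

\step{STEP 3: THE LINE OF FIRST OFFSPRING MIXES.}
A \emph{line} is the following Markov process on the pairs of charge $1$. The pair evolves until its first emission. If this emission has type $k$ and occurs at time $r$, the pair is replaced by an independent newborn with law $\Pi_k(r)$, and so on. A line emits at rate at most $2$. By Lemma~\ref{L:life}, from any state it emits within time $R^9$ with probability at least $1/2$. Let $\kappa=R^{-37}$.

\begin{lemma}[Mixing]\label{L:mix}
The laws at time $t+u$ of two lines started at time $t$ are at distance at most $4e^{-2\kappa u}$.
\end{lemma}
\begin{proof}
Let $\mathsf S$ be the kernel that lets the phases of a background evolve for two units of time, with no request. For $y,y'\in\{\sF,\sV\}$,
\begin{equation}\label{swap}
P_{r-2,r}(\xi+y,\xi'+y')\geq R^{-7}\,\mathsf S(\xi,\xi').
\end{equation}
If $y=y'$, it suffices that no request arrives. Otherwise it suffices that exactly one arrives, of the kind accepted by $y$, in the first unit of time and with duration at most $1$. This has probability at least $e^{-4}R^{-5}p$.

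Fix $r\in[t+R^9+2,t+2R^9+2]$. Let $\sigma(\xi)$ be the probability that the first line has emitted in $(t,r-2]$ and has background $\xi$ at time $r-2$. The mass of $\sigma$ is at least $1/2$. Decompose this event according to the last emission. The base of the last newborn keeps its status, since this newborn does not emit. Together with the background, it forms a station whose law is at most $R^5m_{r-2}$ at time $r-2$, by~\eqref{newborn}. The mean number of emissions in $(t,r-2]$ is at most $4R^9$. Therefore
\[
\sigma(\xi)\leq4R^{14}\big(m_{r-2}(\xi+\sF)+m_{r-2}(\xi+\sV)\big).
\]
With~\eqref{swap}, this gives $m_r(\cdot+y')\geq R^{-22}\sigma\mathsf S$ for both values of $y'$. By~\eqref{newborn}, the background of any newborn at time $r$ has law at least $R^{-23}\sigma\mathsf S$.

Let $\sigma'$ be the measure on pairs with background $\sigma\mathsf S^2$ and $(y^+,y^-)=(\sV,\sF)$. Suppose that the second line emits at time $r$. By requiring that no request arrives in $[r,r+2]$ and that the pending duration ends, we see that its law at time $r+2$ is at least $R^{-25}\sigma'$. In the same way, the law of the first line at time $r+2$ is at least $e^{-8}p^2\sigma'\geq R^{-25}\sigma'$.

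With probability at least $1/2$, the second line does emit in $[t+R^9+2,t+2R^9+2]$. Condition on the time and the type of the first such emission. It follows that the two laws at time $t+R^{10}$ have a common part of mass at least $R^{-26}$. By iteration, the distance at time $t+u$ is at most $2(1-R^{-26})^{\lfloor u/R^{10}\rfloor}\leq4e^{-2\kappa u}$.
\end{proof}

\step{STEP 4: DECAY OF THE LINEARIZED FLOW.}
Write $\mathsf K=\mathsf K_1+\mathsf K_2$, where $\mathsf K_1$ accounts for the first emission, whose sign is $+1$. Let $U=\sum_{n\geq0}\mathsf K_1^n$. Then $U_{k,r}=U((k,r),\cdot)$ is a unit mass at $(k,r)$ plus the mean measure of the emissions of a line started from $\Pi_k(r)$. Since $\mathsf K_1$ is a Volterra kernel with bounded density, \eqref{volterra} gives
\begin{equation}\label{solved}
x=x^0U+x\mathsf K_2U .
\end{equation}
Let $\|\cdot\|_\kappa$ be the total variation norm with weight $e^{\kappa t}$. By Lemma~\ref{L:mix}, for $r\leq r'$ and any types $k,k'$,
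\begin{equation}\label{cancel}
\|U_{k',r'}-U_{k,r}\|_\kappa\leq e^{\kappa r'}\Big(2+2(r'-r)+\frac8\kappa\Big)\leq\frac{10}\kappa\,e^{\kappa r}e^{2\kappa(r'-r)} .
\end{equation}

Let $n$ be the number of emissions of a newborn after the first. Their signs add up to $0$. We may therefore subtract $U_{k,r}$ from the contribution of each of them to $\mathsf K_2U$. By~\eqref{cancel} and H\"older's inequality,
\[
\|\mathsf K_2U((k,r),\cdot)\|_\kappa\leq\frac{10}\kappa e^{\kappa r}\,\P(n>0)^{1/2}\,(\E n^4)^{1/4}\big(\E e^{8\kappa(\zeta-r)}\big)^{1/4}.
\]
Now $n$ is at most the number of requests in $[r,\zeta]$. By Lemma~\ref{L:life}, the product of the last two factors is at most $R^{10}$. The right-hand side is thus at most $10R^{37-52+10}e^{\kappa r}\leq e^{\kappa r}/2$.

The total mass of $x^0$ is $\Gamma(\nabla C)=\delta_0(C)=0$, and its density at time $r$ is at most $4\|\Gamma\|2^{-r/R^9}$ in norm. So~\eqref{cancel} also gives $\|x^0U\|_\kappa\leq\Theta\|\delta_0\|$. Restricting~\eqref{solved} to $[0,t]$, we get
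\[
\|x\mathbf 1_{[0,t]}\|_\kappa\leq\Theta\|\delta_0\|+\tfrac12\|x\mathbf 1_{[0,t]}\|_\kappa .
\]
Hence $\|x\|_\kappa\leq2\Theta\|\delta_0\|$. By~\eqref{duhamel} and Lemma~\ref{L:life},
\begin{equation}\label{decay}
\|\delta_t\|\leq\Theta e^{-\kappa t}\|\delta_0\|,
\end{equation}
where $\Theta$ does not depend on the entire solution.

\step{STEP 5: FROM THE ATTRACTOR TO ALL SOLUTIONS.}
Let $\mathcal A=\bigcap_{t\geq0}\Phi_t(\mathcal Y)$. Every point of $\mathcal A$ lies on an entire solution. By~\eqref{decay}, there is $t_1$ such that the norm of $D\Phi_{t_1}(m)$ on $\mathcal T$ is less than $e^{-\kappa t_1/2}$ for $m\in\mathcal A$. This remains true in a neighborhood of $\mathcal A$, which contains $\Phi_t(\mathcal Y)$ for large $t$ by compactness. By the chain rule, the norm of $D\Phi_t(m)$ on $\mathcal T$ is at most $\Theta e^{-\kappa t/2}$ for all $m\in\mathcal Y$. Since $\mathcal Y$ is convex,
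\[
\|\Phi_tm-\Phi_tm'\|\leq\Theta e^{-\kappa t/2}\|m-m'\|,\qquad m,m'\in\mathcal Y .
\]
So $\mathcal A$ is a single point $\pi$, which is an equilibrium. Theorem~\ref{T:crit} is proved.\qed

\section{Networks below saturation}\label{S:under}
\subsection{Heterogeneous networks}
\begin{theorem}[Arbitrary positive demand matrix]\label{T:het}
There is a universal constant $\Theta_0$ such that the network is stable whenever $\min_cK_c\geq\Theta_0\,\tau\log R$.
\end{theorem}
\begin{proof}
We check (H) when $\min_cK_c\geq13W$. By~\eqref{tail}, except with probability $R^{-200}$, all the durations involved in $[t-R^3,t+2W]$ are at most $W$. A space that accepts no request during $[t-W,t+2W]$ then has a constant status, $\sF$ or $\sV$, during $[t,t+2W]$. On the event in (H), there are at most two such spaces. So at least $K_c-2\geq12W$ requests arrive in $[t-W,t+2W]$. Their number is Poisson with mean at most $6W$, and this has probability at most $e^{6(e-1)W-12W}\leq R^{-720}$.
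\end{proof}

\subsection{Homogeneous networks}
Until the end of Section~\ref{S:over}, the network is homogeneous. The rates of space requests and of car requests are then $a(t)=m_t(V>0)$ and $b(t)=m_t(F>0)$.

\begin{theorem}[Square-root margin]\label{T:under}
There is a universal constant $\Theta_0$ such that a homogeneous network is stable whenever $K\geq\rho+\Theta_0\sqrt\tau\log^2R$.
\end{theorem}
By Remark~\ref{R:shape}, this gives condition~\eqref{sqrt}. In this regime, arbitrary request rates could empty a full station within the duration of a booking. We have to show that the rates produced by the network do not.

The dynamics of a station is symmetric under the exchange
\begin{equation}\label{sym}
(C,I,V,a,T_1,\rho_1,s)\longleftrightarrow(K-C,O,F,b,T_2,\rho_2,K-s),
\end{equation}
and the proofs below do not use the relation between $T_1$ and $T_2$. A typical station refuses requests at mean rate $a+b-2ab$, and
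\begin{equation}\label{ab}
\max(a,b)(1-ab)\leq a+b-2ab\leq1-ab .
\end{equation}
It accepts requests of each kind at mean rate $ab$, so that
\begin{equation}\label{little}
\E I(t)=\int_0^\infty(ab)(t-u)\,\P(T_1>u)\,du,
\end{equation}
and similarly for $O$ with $T_2$.

\subsection{Sample path estimates}
Let $A(t)$ and $D(t)$ count the accepted space requests and car requests of a station, normalized by $A-D=C$. Let $\ell=\Theta_1\sqrt\tau\log R$, where $\Theta_1$ is a large universal constant. In particular, $\ell^2\geq W\geq\rho$.

\begin{lemma}[Good paths]\label{L:good}
Start a station in any state at time $t_0$. With probability at least $1-R^{-120}$, the following holds on $[t_0,t_0+2R^3]$.
\begin{enumerate}
\item For all $r\leq t$, the number of requests of each kind in $(r,t]$ differs from its mean by at most $\frac\ell4\sqrt{1+(t-r)/W}$.
\item For all $t\geq t_0+W$, $\big|I(t)-\int_{(t-W,t]}\P(T_1>t-u)\,dA(u)\big|\leq\ell/4$. The same holds for $(O,T_2,D)$.
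\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{tail}, we may assume that all durations are at most $W$. Consider first times in a grid of mesh $1$. A Poisson variable with mean $h$ deviates by more than $z$ with probability at most $2\exp(-z^2/(2h+z))$. Both $\ell$ and $\ell^2/W$ are large multiples of $\log R$. So, except with probability $R^{-130}$, (1) holds on the grid with $\ell/8$, and no unit interval contains more than $\ell/100$ requests.

For (2), enumerate the space requests of $(t-W,t]$, with times $u_i$ and durations $T_{1,i}$. The difference to be bounded is the sum, over the accepted ones, of $\mathbf 1_{\{T_{1,i}>t-u_i\}}-\P(T_1>t-u_i)$. Whether a request is accepted does not depend on its duration or on later ones. Given the request times, this sum is therefore a martingale with increments bounded by $1$. Under (1), it has at most $W+\ell$ terms. Azuma's inequality gives (2) on the grid with $\ell/8$, except with probability $R^{-130}$.

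The bound on unit intervals extends (1) to all times. It also extends (2), since $I$ increases only at requests, and the integral is the average of $A(t)-A(t-T_1\wedge W)$ over $T_1$.
\end{proof}

A path with these properties is called \emph{good}. Define
\[
B(t)=\int_0^t(b-a),\qquad g_1(t)=\E\int_{t-T_1}^ta\leq\rho_1,\qquad g_2(t)=\E\int_{t-T_2}^tb\leq\rho_2,
\]
and let $Z=C+B$. Lemma~\ref{L:good} has the following consequences for a good path and $t_0+W\leq r\leq t\leq t_0+2R^3$.
\begin{itemize}
\item[(P1)] If no car request is refused in $(r,t]$, then $Z(t)-Z(r)\leq\frac\ell2\sqrt{1+(t-r)/W}$. If no space request is refused, the same bound holds for $Z(r)-Z(t)$. It is at most $\ell$ when $t-r\leq3W$.
\item[(P2)] $I(t)\leq g_1(t)+\ell-1$ and $O(t)\leq g_2(t)+\ell-1$. So $V(t)\leq1$ implies $C(t)\leq g_1(t)+\ell$, and $F(t)\leq1$ implies $C(t)\geq K-g_2(t)-\ell$.
\item[(P3)] If no car request is refused in $(t-W,t]$, then $O(t)\geq g_2(t)-\ell$, so $C(t)\leq K-g_2(t)+\ell$. The symmetric statement also holds.
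\end{itemize}
For a typical station, $t_0$ can be chosen freely.

\subsection{Proof of Theorem~\ref{T:under}}
Let $L=K-\rho$. By the choice of $\Theta_0$, $L$ is an arbitrarily large multiple of $\ell\log R$. Fix an entire solution. Step~1 proves (H) when both resources are in surplus, and Steps 2 to 4 treat the other fleet sizes.

\step{STEP 1: THE CASE $s\geq\rho_1+7\ell$ AND $K-s\geq\rho_2+7\ell$.}
Introduce two barriers for $Z$, and the gap between them:
\[
z_-=B+g_1,\qquad z_+=B+K-g_2,\qquad\omega=\inf_{|t-t'|\leq2W}\big(z_+(t')-z_-(t)\big).
\]
Choose $t,t'$ with $|t-t'|\leq2W$ and $z_+(t')-z_-(t)\leq\omega+1$. By~\eqref{sym}, we may assume that $t'\leq t$. Take a good path of a typical station. Suppose first that it refuses a car request in $(t'-W,t]$, and let $r$ be the last such time. Then $|r-t'|\leq2W$, so $z_-(r)\leq z_+(t')-\omega\leq z_-(t)+1$. By (P1) and (P2),
\[
Z(t)\leq Z(r)+\ell\leq z_-(t)+2\ell+1 .
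\]
If there is no such refusal, (P1) and (P3) give
\[
Z(t)\leq z_+(t')+2\ell\leq z_-(t)+\omega+2\ell+1 .
\]
In both cases $C(t)\leq\rho_1+\omega^++2\ell+1$. Taking expectations, $s\leq\rho_1+\omega^++3\ell$. Hence $\omega\geq4\ell$.

Now suppose that a good path of some station has $F(t')\leq1$ and $V(t)\leq1$, with $|t-t'|\leq2W$. Assume again that $t'\leq t$. If a space request is refused in $(t',t]$, move $t'$ to the last such time. By (P1) and (P2),
\[
z_-(t)+\ell\geq Z(t)\geq Z(t')-\ell\geq z_+(t')-2\ell .
\]
So $\omega\leq3\ell$, a contradiction. This proves (H).

\step{STEP 2: A SMALL FLEET LOSES USERS.}
By~\eqref{sym}, it remains to treat $s<\rho_1+7\ell$. Let $\eps=1/(2\cdot10^6\ell)$, so that $L\eps\geq100$. We claim that
\begin{equation}\label{deficit}
\int_r^t(1-ab)\geq\eps(t-r)-\ell\qquad\text{for all }r\leq t .
\end{equation}
Let $t'=t+10^6\ell^2$. As $W\leq\ell^2$, it suffices to show that $\int_{t-W}^{t'}(1-ab)>\ell$ for all $t$. Suppose not, and consider a typical station at time $t$ or $t'$. By~\eqref{little}, $\E I\geq\rho_1-\ell-1$. By (P2), $\E(I-\rho_1)^+\leq\ell$. Hence $\E(\rho_1-I)^+\leq2\ell+1$, and
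\[
\E|C-s|=2\E(s-C)^+\leq2\E(s-I)^+\leq20\ell .
\]
By~\eqref{ab}, the mean number of refusals in $(t,t']$ is at most $\ell$. So the difference $X$ between the numbers of requests of the two kinds in $(t,t']$ satisfies $\E|X|\leq41\ell$. But these numbers are independent Poisson variables with means at least $(900\ell)^2$. Thus $\P(|X|\leq100\ell)\leq1/2$ and $\E|X|\geq50\ell$, a contradiction.

\step{STEP 3: THE LONG-RUN DRIFT.}
Let $h=\rho_1+L/2>s$. For a typical station,
\[
\frac12\frac d{dt}\E(C-h)^2=ab+(h-s)(b-a)-a\,\E[C-h;F=0]+b\,\E[C-h;V=0].
\]
On good paths, (P2) gives $C-h\geq L/4$ when $F=0$, and $C-h\leq-L/4$ when $V=0$. In particular, $F$ and $V$ do not both vanish, so $\max(a,b)\geq1/3$. With~\eqref{ab}, we obtain
\begin{equation}\label{var}
\frac12\frac d{dt}\E(C-h)^2\leq2+(h-s)(b-a)-\frac L{12}(1-ab).
\end{equation}
Let $q$ be the average of $1-ab$ over $[r,0]$, and let $r\to-\infty$. By~\eqref{deficit}, $q\geq\eps-o(1)$. By~\eqref{little} and $\E I\leq s$, we have $\rho_1(1-q)\leq s+o(1)$, that is, $h-s\leq L/2+\rho_1q+o(1)$. Integrating~\eqref{var} and using $\rho_1/L\leq\ell$, we get for large $|r|$
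\[
\frac{B(0)-B(r)}{|r|}\geq\frac{Lq/20}{L/2+\rho_1q+o(1)}\geq\frac\eps{11}.
\]
Let $\eps'=\eps/12$. Then $B(r)-\eps'r\to-\infty$ as $r\to-\infty$. Consequently
\[
\Psi(t)=\sup_{r\leq t}\big(\eps'(t-r)-B(t)+B(r)\big)
\]
is finite and continuous, and it vanishes at arbitrarily negative times.

\step{STEP 4: STATIONS ARE ALMOST NEVER FULL.}
Take a good path started at $t_0$, and a time $t\in[t_0+R^3,t_0+2R^3]$ with $\Psi(t)\leq L/4$. We claim that $F(t)\geq2$. Since $\ell^2/(\eps'W)=O(\ell\log R)$,
\[
\frac\ell2\sqrt{1+u/W}\leq\frac\ell2+\frac{\ell^2}{8\eps'W}+\frac{\eps'u}2\leq\frac L8+\frac{\eps'u}2,\qquad u\geq0 .
\]
So, if no car request is refused in $(r,t]$, (P1) gives
\[
C(t)\leq C(r)+3L/8-\eps'(t-r)/2 .
\]
For $r=t_0+W$, the right-hand side is negative, because $\eps'\geq1/L\geq1/R$. Hence some car request is refused in $(t_0+W,t]$. Taking for $r$ the last such time, (P2) gives $C(t)\leq\rho_1+\ell+3L/8$ and $F(t)\geq5L/8-2\ell\geq2$, as claimed.

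To obtain (H), it is now enough to show that $\Psi<L/4$ everywhere. Otherwise there are $r<t$ with $\Psi(r)=0$, $\Psi(t)=L/4$ and $0<\Psi\leq L/4$ on $(r,t]$. The claim, applied to a typical station, gives $1-b\leq R^{-120}$ on $[r,t]$. There, $b-a=1-ab-(1+a)(1-b)\geq1-ab-2R^{-120}$. By~\eqref{deficit},
\[
\Psi(t)=\eps'(t-r)-\int_r^t(b-a)\leq(\eps'+2R^{-120}-\eps)(t-r)+\ell\leq\ell<L/4 .
\]
This contradiction proves (H), and Theorem~\ref{T:under} follows.\qed

\section{Overloaded networks}\label{S:over}
\begin{theorem}[Stability off the critical line]\label{T:over}
Consider homogeneous networks indexed by $K$, whose phase chain is fixed up to a time scale and whose initial phase law is fixed. Suppose that $\rho/K\to\hat\rho\in(0,\infty)$ and $s/K\to\hat s\in(0,1)$ as $K\to\infty$. If
\[
\hat\rho<1\qquad\text{or}\qquad\hat s\neq\frac{\E T_1}{\E T_1+\E T_2},
\]
then the network is stable for all large $K$.
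\end{theorem}

By Remark~\ref{R:shape}, $\log R$ is of order $\log K$, $W$ is of order $K\log K$, and $\ell=O(\sqrt K\log K)$. The case $\hat\rho<1$ thus follows from Theorem~\ref{T:under}. Let $\hat\rho\geq1$. By~\eqref{sym}, we may assume that $\hat s<\rho_1/\rho$. After this possible exchange, $T_1$ is still a nonzero phase-type variable, so the support of its law is $[0,\infty)$.

In this section, times and numbers of spaces are divided by $K$, and $T_i,\rho_i,\rho,s$ denote the limits of the rescaled quantities. Let
\[
j=s/\rho_1<1,\qquad L=1-j\rho>0,\qquad G_if(t)=\E f(t-T_i).
\]
We prove in four steps that, in the limit, every station has a proportion $L$ of free spaces.

\step{STEP 1: FLUID STATIONS.}
Take an entire solution for each $K$. Along a subsequence, the functions $a$, $b$ and $ab$ converge weakly-$*$ in $L^\infty(\R)$ to some $\alpha$, $\beta$ and $J$. A \emph{fluid station} is a couple $(A,D)$ of nondecreasing Lipschitz functions on $\R$ such that
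\begin{align*}
F&=1+G_2D-A\geq0,&&\dot A\leq\alpha,\text{ with equality a.e.\ on }\{F>0\},\\
V&=G_1A-D\geq0,&&\dot D\leq\beta,\text{ with equality a.e.\ on }\{V>0\}.
\end{align*}
These relations imply $0\leq A-D\leq1$. Consider a sequence of good paths, normalized by $D(0)=0$, whose rescaled time intervals exhaust $\R$. By Lemma~\ref{L:good} and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly, together with $V$ and $F$. The limit is a fluid station, because requests are refused only when the resource is missing.

We shall use a maximum principle. For a nondecreasing function $\phi\geq0$ on $\R_+$, let $\bar\phi$ be the maximum over $e$ of the mean of $\phi$ at the rescaled absorption time of a booking started in phase $e$. Suppose that $f(t_0-u)\leq\phi(u)$ for $u\geq0$, and that $f\leq M$ on $[t_0,t]$, where $M>\bar\phi$. Conditioning on the phase at age $t-t_0$ shows that
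\begin{equation}\label{strict}
G_if(t)\leq M,\qquad\text{with strict inequality unless }T_i=0\text{ a.s.}
\end{equation}

Let $(A,D)$ and $(A',D')$ be fluid stations, and let $f_1=A-A'$, $f_2=D-D'$. Then $F'-F=f_1-G_2f_2$ and $V'-V=f_2-G_1f_1$. Hence:
\begin{itemize}
\item[(F)] $f_1$ is locally nonincreasing where $f_1>G_2f_2$, and locally nondecreasing where $f_1<G_2f_2$. The same holds for $f_2$ with respect to $G_1f_1$.
\end{itemize}
We deduce the following, for any real $z$.
\begin{itemize}
\item[(M)] If $|f_i(t_0-u)-z|\leq\phi(u)$ for $u\geq0$ and $i=1,2$, then $|f_i-z|\leq\bar\phi$ on $[t_0,\infty)$.
\end{itemize}
Indeed, take $z=0$, and let $t>t_0$ be the first time at which $\max(f_1,f_2)$ reaches a level $M>\bar\phi$. If $f_2(t)=M$, then $f_2(t)>G_1f_1(t)$ by~\eqref{strict}. Otherwise $f_1(t)=M>G_2f_2(t)$. In both cases, (F) contradicts the choice of $t$. The lower bound is similar. With $\phi(u)=1+u$, (M) shows that the oscillation of $f_1$ and $f_2$ on $\R$ is bounded by a constant.

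\step{STEP 2: THE MEAN FLOW.}
Let $n(t)=\int_0^t(J-j)$. By~\eqref{little}, the means of $V$ and $F$ for a typical station converge to
\[
\overline V=G_1n-n\geq0,\qquad\overline F=L+G_2n-n\geq0 .
\]
\begin{lemma}[Rigidity]\label{L:rigid}
If $J=1$ a.e.\ on $\{\overline V>0,\overline F>0\}$, then $J=j$ a.e.\ and $\overline F=L$ everywhere.
\end{lemma}
\begin{proof}
The functions $f_1=f_2=n$ satisfy (M). The upper bound follows from $n\leq G_1n$ and~\eqref{strict}. At the first time when $n-z$ reaches a level $-M<-\bar\phi$, \eqref{strict} gives $\overline V>0$ and $\overline F\geq L$. Then $\dot n=1-j>0$ nearby, which is impossible. In particular, $n$ is bounded.

Fix $t_0$, let $M=\sup_{t\leq t_0}n(t)$, and take $t_k\leq t_0$ with $n(t_k)\to M$. Since $n(t_k)\leq\E n(t_k-T_1)$, $n$ is Lipschitz and $T_1$ has full support, $n(t_k-\cdot)$ tends to $M$ locally uniformly on $\R_+$. Apply (M) at time $t_k$ with $\phi_k(u)=\sup_{0\leq v\leq u}|n(t_k-v)-M|$. By dominated convergence, $\bar\phi_k\to0$. So $n=M$ on $[t_0,\infty)$. As $t_0$ is arbitrary, $n$ is constant.
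\end{proof}

\step{STEP 3: EVERY FLUID STATION REFUSES REQUESTS.}
We claim that there are $H,\eps>0$ such that $\int_t^{t+H}(a+b-2ab)\geq\eps$, for all large $K$, all entire solutions and all $t$.

Otherwise, after time shifts, there is a sequence for which $a+b-2ab\to0$ locally in $L^1$. The refusals of a typical station are then negligible. By Lemma~\ref{L:good}, $I+O$ is asymptotically deterministic, so $V+F\to\overline V+\overline F$ in probability. Where $\overline V+\overline F>0$, we thus have $\liminf(a+b)\geq1$, and $J=1$ a.e.\ by~\eqref{ab}. Lemma~\ref{L:rigid} then gives $\overline F=L>0$ and $J=j<1$, a contradiction.

Return to an arbitrary sequence, and fix an interval of length $u$. By the claim, some good paths have at least $\eps\lfloor u/H\rfloor-o(1)$ refusals in it. Their limit is a fluid station, and the increments of two fluid stations differ by a bounded amount. So there is a constant $\Theta$ such that every fluid station satisfies
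\begin{equation}\label{refuse}
\int_t^{t+u}(\alpha-\dot A+\beta-\dot D)\geq\eps\lfloor u/H\rfloor-\Theta\qquad\text{for all }t\in\R,\ u\geq0 .
\end{equation}

\step{STEP 4: UNIQUENESS OF THE FLUID STATION AND CONCLUSION.}
Take two fluid stations, and $f_1,f_2$ as in Step~1. We show that $f_1$ and $f_2$ are equal to the same constant. Fix $t_0$, let $M=\sup_{t\leq t_0}\max(f_1,f_2)(t)$, and take times $t_k\leq t_0$ along which this supremum is approached. Shift $\alpha$, $\beta$ and both stations by $t_k$, subtract a common constant from $A,D,A',D'$, and extract a limit. We get two fluid stations, for the limiting rates, which still satisfy~\eqref{refuse}. Keeping the same notations, $\max(f_1,f_2)\leq M$ on $(-\infty,0]$, with equality at $0$.

One of the $f_i$ equals $M$ on a half-line $(-\infty,t]$, with $t\leq0$. Indeed, suppose that $f_2$ takes the value $M$ in $(-\infty,0]$, but not on a half-line. At the left endpoint $t$ of a component of $\{f_2=M\}$, (F) gives $G_1f_1(t)\geq M$. So $f_1=M$ on $(-\infty,t]$. If instead $f_2<M$ on $(-\infty,0]$, then $G_2f_2<M$ there, and (F) forces $f_1=M$ on $(-\infty,0]$.

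Say that $f_1=M$ on $(-\infty,t]$, the other case being symmetric. By (F), $f_2$ is nondecreasing on this half-line. If it is not identically $M$ there, then $f_2<M$ on a smaller half-line, on which $V>V'$ and $F'>F$. This gives $\dot D=\beta$ and $\dot A=\dot A'=\alpha$, contrary to~\eqref{refuse}. Hence $f_1=f_2=M$ on $(-\infty,t]$ in the limit. As in Lemma~\ref{L:rigid}, we apply (M) to the original functions at the times $t_k+t$. They are equal to $M$ on $[t_0,\infty)$, and therefore constant on $\R$.

So there is only one fluid station with $D(0)=0$, and all good paths converge to it. It satisfies $V=\overline V$ and $F=\overline F$. Where both are positive, $a$ and $b$ tend to $1$, so that $J=1$. By Lemma~\ref{L:rigid}, $F=L>0$ everywhere.

If (H) failed for infinitely many $K$, Lemma~\ref{L:good} would provide entire solutions and good paths with at most one free space at some time of the window in (H). Take this time as the origin. Since $R^3/K\to\infty$, the above applies and gives $F(0)\to L$, a contradiction. Theorem~\ref{T:over} now follows from Theorem~\ref{T:crit}.\qed

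\section{Steady state of the finite network}\label{S:steady}
Let $\Lambda^N(t)$ be the empirical measure of the states of the $N$ stations, and let
\[
\eps_N=N^{-1/2}+|M_N/N-s|+\sum_c|N_c/N-w_c| .
\]
Write $\E_{cd}$ for the expectation for a booking with initial law $\gamma_{cd}$.

\begin{theorem}[Steady state and insensitivity]\label{T:steady}
Suppose that the network is stable, as it is under the assumptions of Theorem~\ref{T:het}, \ref{T:under} or~\ref{T:over}.
\begin{enumerate}
\item There are $\Theta$ and $\theta'>0$ such that, for all $N$, all initial states and all $t\geq0$,
\[
\E\|\Lambda^N(t)-\pi\|\leq\Theta(\eps_N+e^{-\theta't}).
\]
\item Under the unique invariant measure, $\E\|\Lambda^N-\pi\|\leq\Theta\eps_N$. Any fixed number of stations are asymptotically independent, with law $\pi(\cdot\mid c)$ in cluster $c$.
\item For $i+v+o+f=K_c$,
\begin{equation}\label{product}
\pi(I=i,V=v,O=o,F=f\mid c)\ \propto\ \frac{t_{1,c}^{\,i}}{i!}\,\beta_c^{-v}\,\frac{t_{2,c}^{\,o}}{o!}\,\alpha_c^{-f},
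\end{equation}
where $\alpha_ct_{1,c}=\sum_da_d\lambda_{dc}\E_{dc}T_1$ and $\beta_ct_{2,c}=\sum_d\lambda_{cd}b_d\E_{cd}T_2$. The vector $(a_c,b_c)$ is the unique positive solution of
\[
a_c=\pi(c,V>0),\qquad b_c=\pi(c,F>0),\qquad s=\pi(I+V),
\]
with $\pi$ given by~\eqref{product} and $\pi(c)=w_c$. In particular, the law~\eqref{product} depends on the durations only through their means.
\end{enumerate}
\end{theorem}

\begin{remark}
For a homogeneous network, the weight in~\eqref{product} is proportional to
\[
\frac{(\rho_1ab)^i}{i!}\,a^v\,\frac{(\rho_2ab)^o}{o!}\,b^f ,
\]
and the stationary proportion of lost users tends to $1-ab$. For exponential durations, this is the equilibrium computed in~\cite{FM}.
\end{remark}

\begin{proof}
(1) As observed in~\cite{FM}, $(\Lambda^N(t))$ is not Markov, but its drift is essentially a function of $\Lambda^N(t)$. Let $X(t)$ be the number of current bookings whose origin and destination coincide. They are created at rate at most $1$, so $\E X(t)\leq\tau+3M_Ne^{-t/(3\tau)}$. The drift of $\Lambda^N$ is $\Lambda^NQ_{\Lambda^N}+O((1+X)/N)$. Its jumps have size $O(1/N)$ and total rate $O(N)$. By Doob's and Gr\"onwall's inequalities, for any fixed $t_1$,
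\[
\sup_{u\leq t_1}\E\|\Lambda^N(t+u)-\Phi_u\Lambda^N(t)\|\leq\Theta\big(N^{-1/2}+e^{-t/(3\tau)}\big).
\]
The measure $\Lambda^N(t)$ is within $O(\eps_N)$ of $\mathcal Y$. To see it, correct the masses of the clusters, and then mix in a small proportion of stations with $C=0$ or $C=K_c$. Choose $t_1$ such that $\Phi_{t_1}$ halves the distance to $\pi$ on $\mathcal Y$. Since $\Phi_{t_1}$ is Lipschitz,
\[
\E\|\Lambda^N(t+t_1)-\pi\|\leq\tfrac12\E\|\Lambda^N(t)-\pi\|+\Theta\big(\eps_N+e^{-t/(3\tau)}\big).
\]
Iteration gives (1).

(2) From any state, the network can reach a state without bookings. These states communicate, since cars can be moved one at a time. So the invariant measure is unique, and it is preserved by the permutations of the stations within each cluster. Letting $t\to\infty$ in (1) gives the bound. Asymptotic independence follows from exchangeability, as in~\cite[Proposition 2.2]{Sz}.

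(3) With constant rates, a station is a closed cyclic network whose customers are its $K_c$ spaces. It has two exponential single-server queues, with rates $\alpha_c$ and $\beta_c$. It also has two infinite-server queues, with phase-type service times of means $t_{1,c}$ and $t_{2,c}$. By~\cite{BCMP}, the stationary law of the four queue lengths is~\eqref{product}. So $\pi$ has this form, and $(a_c,b_c)$ is positive by~\eqref{rates}. Conversely, any positive solution of the equations in (3) yields an equilibrium of~\eqref{ODE} in $\mathcal Y$. By stability, this equilibrium is $\pi$.
\end{proof}

\end{document}
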